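# Streaming Maximization of Submodular plus Diversity Functions: Two Passes Are Necessary and Sufficient for the Optimal Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature selection, search diversification and summarization can all be modeled as choosing $k$ of $n$ objects to maximize a monotone submodular function plus the sum of pairwise metric distances. A centralized greedy algorithm gives a $1/2$-approximation. For streams, the best guarantee we know of is $1/31$, and it needs a random arrival order and memory $\Theta(\sqrt{nk})$. We determine how many passes are needed to match the centralized ratio. For large $k$, a deterministic algorithm that stores $O_\varepsilon(k)$ elements achieves $1/2-\varepsilon$ with two passes in arbitrary order. One pass suffices if the order is random, or if the objective is diversity alone. In arbitrary order, no constant number of passes can beat $1/2$ with small memory. For the full objective, one pass in arbitrary order achieves $0.434$, while reaching $0.453$ requires more than $n/k$ bits. So each of the two terms has one-pass threshold exactly $1/2$, but their sum has a strictly smaller one.

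## 1 Introduction

A useful selection from a large dataset should be informative and should not repeat itself. A standard model measures information by a monotone submodular function $g$, and variety by the sum $D$ of pairwise distances. It then asks for $k$ elements that maximize $f=g+D$. Borodin et al. (2017) gave a greedy $1/2$-approximation for this problem. They also showed that a better constant in polynomial time would refute the planted clique conjecture. Their algorithm scans the data $k$ times.

Ghadiri and Schmidt (2019) expressed multi-label feature selection in this form and studied inputs that do not fit in memory. They obtained a $1/31$-approximation from randomized composable core-sets and asked for a better guarantee. In their experiments the objective values were close to the centralized ones. This raises a basic question: does limited memory force any loss at all?

We answer this question for streams. A loss is unavoidable with one pass in arbitrary order. It disappears with a second pass or with a random order.

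### Our Contributions

All of our algorithms are deterministic, run in polynomial time for fixed $\varepsilon$, and store $O_\varepsilon(k)$ elements.

- We give a $(1/2-\varepsilon)$-approximation with two passes in arbitrary order, and with one pass in random order (Theorem 1).
- With one pass in arbitrary order, we obtain $1/2-\varepsilon$ for sum-sum diversity in general metric spaces, and $0.434$ for $g+D$ (Theorem 2).
- We prove unconditional lower bounds for arbitrary order. Small memory rules out any constant above $1/2$ with constantly many passes, and it rules out $0.453$ for $g+D$ with one pass (Theorem 3).

These results apply directly to the feature selection objective of Ghadiri and Schmidt. They also apply to data split arbitrarily among machines that work in turn. Sending the algorithm's state around the machines twice gives $1/2-\varepsilon$ with messages of $O_\varepsilon(k)$ elements.

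The results are theoretical, and we report no experiments. We assume $k\ge \mathrm{poly}(1/\varepsilon)$, and the factor hidden in $O_\varepsilon(k)$ is $2^{\mathrm{poly}(1/\varepsilon)}$. We do not determine the exact one-pass ratio for $g+D$.

Section 2 discusses earlier work. Section 3 defines the problem and the algorithms. Section 4 states the results and derives the main theorem from two key lemmas. The remaining proofs are in the appendices.

## 2 Related Work

### Diversity Maximization and Submodular Maximization

Maximizing $D$ alone is also known as max-sum dispersion or remote-clique. Hassin et al. (1997) gave a centralized $1/2$-approximation for it. Borodin et al. (2017) handle $g+D$ by running greedy on $g/2+D$, and we borrow this rescaling. Zadicario and Milo (2026) speed up that algorithm by sampling.

For $g$ alone, threshold greedy achieves $1/2-\varepsilon$ in one pass (Badanidiyuru et al., 2014), and $O(k/\varepsilon)$ stored elements suffice (Kazemi et al., 2019). Feldman et al. (2023) proved that $1/2$ is optimal by hiding one element in each block of the stream. The submodular part of our hard instance is a variant of their coverage function. Hajiaghayi et al. (2026) settle the one-pass ratios under matroid and knapsack constraints. These results do not cover $g+D$, which is not submodular.

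### Composable Core-sets

Indyk et al. (2014) introduced composable core-sets for diversity problems, and Mirrokni and Zadimoghaddam (2015) introduced the randomized version. For $D$ alone, this approach gives $1/12$ for arbitrary partitions (Aghamolaei et al., 2015) and $1/4$ for random ones (Zadeh et al., 2017). The resulting streaming algorithms use memory that grows with $n$. Ceccarello et al. (2017) approach the centralized ratio with memory exponential in the doubling dimension. We make no assumption on the metric.

### Streaming Techniques

Garg et al. (2020) follow an optimal solution through the stream with a tree that branches on marginal gains. That tree has size exponential in $k$. Ours branches on batches and has size independent of $k$. We also use disjoint copies of an algorithm to limit overlap with the optimum, as in Alaluf et al. (2022). Our multi-pass lower bound is a standard reduction from set disjointness, in the manner of McGregor and Vu (2017).

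## 3 Problem Formulation

Let $U$ be a set of $n\ge k$ elements with a metric $d$, where distinct elements may be at distance zero. Let $g:2^U\to\mathbb R_{\ge0}$ be monotone and submodular. Subtracting a constant, we assume $g(\emptyset)=0$. Write
$$g(X\mid S)=g(X\cup S)-g(S),\qquad d(X,S)=\sum_{x\in X,\,u\in S}d(x,u),\qquad D(S)=\tfrac12 d(S,S).$$
Let $f=g+D$ and $\mathrm{OPT}=\max_{|S|=k}f(S)$. The elements arrive one at a time, in the same order in every pass. Our algorithms evaluate $g$ and $d$ only on elements in memory.

We use two elementary facts. First, the triangle inequality gives, for every point $c$ and nonempty set $X$,
$$d(c,X)\ge D(X)/|X|. \tag{1}$$
Second, $\sum_{e\in X}(f(X)-f(X-e))\le 2f(X)$. So if $|X|\ge k$, repeatedly deleting the cheapest element leaves $k$ elements of value at least
$$\frac{k(k-1)}{|X|(|X|-1)}\,f(X). \tag{2}$$
To *resize* a set, we trim it in this way, or we pad it to size $k$ using the first $k$ elements of the stream.

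Throughout, $\varepsilon$ is sufficiently small and $1/\varepsilon$ is an integer. Set
$$\delta=\varepsilon^3,\qquad q=\delta^{-7},\qquad m=k/q,\qquad K=\lceil\delta^3k\rceil,$$
and assume $k\ge 2q^2$.

**Definition 1.** An instance is *bounded* if $g(X)\le1$ whenever $|X|\le k$, and all distances are at most $2/(\varepsilon k^2)$. A *benchmark* assigns to each $k$-set $O=\{o_1,\dots,o_k\}$, listed in arrival order, the value
$$\Lambda(O)=a\,g(O)+\sum_{i<j}y_{ij}\,d(o_i,o_j).$$
Here $a\in[0,1]$ and $y_{ij}=y_{ji}\ge0$ are fixed, and $\sum_{j\ne i}y_{ij}\le k-1$ for every $i$.

The following lemma, proved in Appendix A, lets us design algorithms for bounded instances only.

**Lemma 1.** Fix a benchmark $\Lambda$. Suppose that on every bounded instance a deterministic streaming algorithm returns a $k$-set $S$ with $f(S)\ge\Lambda(O)-O(\varepsilon)$ for all $k$-sets $O$. Then on general instances one can deterministically guarantee $f(S)\ge\Lambda(O)-O(\varepsilon)\mathrm{OPT}$ with the same number of passes. This uses $O(\log(1/\varepsilon))$ simultaneous copies of the algorithm and $O(k)$ extra elements per copy.

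Our basic procedure takes a scale $\theta\in(0,1]$ and a positive, nonincreasing, Lipschitz function $\omega$ on $[0,\infty)$. Hidden constants may depend on $\omega$. Put $\hat g=\theta g$. For a list $S=(u_1,u_2,\dots)$ of distinct elements, define
$$F(S)=\hat g(S)+\sum_{a\le |S|}\omega(a/k)\,d(u_a,\{u_1,\dots,u_{a-1}\}).$$

> **Algorithm 1: Tree$(\theta,\omega)$.** The root has depth $0$ and holds the empty list. A node of depth $j-1<q$ with list $S$ uses the function
> $$h(X)=\hat g(X\mid S)+\omega(j/q)\,d(X,S).$$
> It processes the elements that arrive after its creation, as follows.
>
> 1. For each threshold $\tau\in\{0,\delta/k,2\delta/k,\dots,2/(\delta m)\}$, start with $A_\tau=\emptyset$. This is the first *snapshot* of $A_\tau$.
> 2. Insert an arriving $e\notin S\cup A_\tau$ into $A_\tau$ if $|A_\tau|<K$ and $h(e\mid A_\tau)\ge\tau$.
> 3. Take a new snapshot of $A_\tau$ whenever it exceeds its latest snapshot by at least $\delta/q$ in $h$-value or by at least $\delta m$ in size.
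> 4. As soon as a set $B$ is the union of two snapshots of this node (possibly equal) and $|S|+|B|\le2k$, create a child whose list is $S$ followed by $B$.

An element is *kept* when some node inserts it into some $A_\tau$. The function $h$ is monotone and submodular. On a bounded instance it is at most $2$ on sets of size at most $2K$. Each node therefore has $\mathrm{poly}(1/\varepsilon)$ snapshots, and the tree has $2^{\mathrm{poly}(1/\varepsilon)}$ nodes.

> **Algorithm 2: TwoPass.**
>
> 1. Run Tree$(1/2,1)$ on the concatenation of the two passes. This copy has generation $0$.
> 2. Let $w=\lceil\delta k\rceil$. During the first pass, a copy of generation less than $1/\delta$ starts a copy of the next generation each time its number of kept elements reaches a positive multiple of $w$. The new copy reads from the next element to the end of the second pass.
> 3. Resize the lists of all nodes of all copies, and return the best one under $f$.

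For the one-pass algorithm, fix $\beta\in[1/2,1)$ and set
$$b=2-2\beta,\qquad \alpha=\frac{\beta}{1-\ln b},\qquad \omega_\beta(x)=\frac{\alpha}{\beta\max\{x,b\}}.$$

> **Algorithm 3: OnePass$(\beta)$.**
>
> 1. Run $1/\delta$ copies of Tree$(1/(1+\beta),\omega_\beta)$. Offer each element to the copies in turn until one keeps it. Let $Q$ be the set of all kept elements.
> 2. After the stream, extend the list of every node by up to $k$ greedy steps. Each step appends the unused element of $Q$ that increases $F$ the most.
> 3. Resize all original, intermediate and final lists, and return the best one under $f$.

Both algorithms store $2^{\mathrm{poly}(1/\varepsilon)}k$ elements. They take $2^{\mathrm{poly}(1/\varepsilon)}\mathrm{poly}(k)$ time per arrival and at the end.

## 4 Theoretical Results

Theorems 1 and 2 hold for every $\varepsilon>0$ and all $k\ge\mathrm{poly}(1/\varepsilon)$, with the resources just stated. Their proofs give error $O(\varepsilon)$, and we then rescale $\varepsilon$.

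**Theorem 1.** A deterministic two-pass algorithm returns a $k$-set $S$ with $f(S)\ge(1/2-\varepsilon)\mathrm{OPT}$ for every arrival order. A deterministic one-pass algorithm achieves the same bound in expectation over a uniformly random order.

**Theorem 2.** Fix $\beta\in[1/2,1)$. For every arrival order, a deterministic one-pass algorithm returns a $k$-set $S$ such that, for all $k$-sets $O$,
$$f(S)\ge\frac{\beta}{1+\beta}\,g(O)+\frac{\beta}{1-\ln(2-2\beta)}\,D(O)-\varepsilon\,\mathrm{OPT}.$$

For $\beta=1/2$ the coefficients are $1/3$ and $1/2$, which gives $1/2-\varepsilon$ for diversity alone. For $\beta=0.768$ both coefficients exceed $0.4343$.

The lower bounds concern randomized algorithms with unlimited computation, and the ratios are in expectation. Elements have names of $O(\log n)$ bits, and the output must name at most $k$ elements of the stream.

**Theorem 3.**

(a) Let $k\ge2$ and $n\ge4k$. A $p$-pass $(1/2+\varepsilon)$-approximation for streams of at most $n$ elements needs $\Omega(\varepsilon n/(pk^2))$ bits, even if $g=0$.

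(b) Let $k$ be sufficiently large and let $n$ be a multiple of $k$. No one-pass algorithm with at most $n/k$ bits is a $0.453$-approximation.

(c) For every $a>1/3$ there is an $\varepsilon>0$ such that, for large $k$, no algorithm as in (b) guarantees $a\,g(O)+D(O)/2-\varepsilon\,\mathrm{OPT}$ for all $k$-sets $O$. So Theorem 2 is tight at $\beta=1/2$.

Theorems 2 and 3 are proved in Appendices C and D. Theorem 1 follows from two key lemmas, both proved in Appendix B.

The first lemma says that some branch of the tree keeps pace with any weighted sequence of *targets*. For each target $o_i$, the branch takes on average $\lambda_i$ elements that are as good as $o_i$.

**Lemma 2.** Run Algorithm 1 on a bounded instance. Choose occurrences of distinct elements $o_1,\dots,o_t$, in this order, in its input. Choose weights $\lambda_i\in(0,m]$ with partial sums $P_i=\lambda_1+\dots+\lambda_i\le k$. Suppose that

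- $\lambda_i\le1$ if $o_i$ is ever kept, and
- at most $2\delta k$ targets are kept before their chosen occurrences.

Then some node has a list $S=(u_1,u_2,\dots)$ of length $P_t\pm O(\varepsilon^2k)$, and there is a set $\bar S\supseteq S$ with $\hat g(\bar S)\le\hat g(S)+2\delta$, such that
$$F(S)\ge\sum_{i=1}^t\lambda_i\Big[\hat g(o_i\mid\bar S)+\omega(P_i/k)\sum_{a\le P_i}d(o_i,u_a)\Big]-O(\varepsilon).$$
For $a>|S|$, the symbol $u_a$ denotes an arbitrary fixed element.

By the triangle inequality, the distances to $u_a$ bound the distances among the later targets. Early targets are served poorly, because few elements precede them. The second lemma shows that rotating the order repairs this. Let $\mathrm{med}(X)=\min_{c\in U}d(c,X)$.

**Lemma 3.** In a bounded instance, every ordering of a $k$-set $O$ has a cyclic shift $o_1',\dots,o_k'$ with
$$\sum_{a=1}^k\mathrm{med}(\{o_a',\dots,o_k'\})\ge \tfrac12D(O)-O(\varepsilon).$$

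**Proof of Theorem 1.** Consider a bounded instance and a copy of Tree$(1/2,1)$. Suppose the hypotheses of Lemma 2 hold for an ordering $o_1',\dots,o_k'$ of $O$ with all $\lambda_i=1$. Submodularity and monotonicity give
$$\sum_i\hat g(o'_i\mid\bar S)\ge \hat g(O)-\hat g(S)-2\delta.$$
Substitute this into Lemma 2, move $\hat g(S)=g(S)/2$ to the left, and exchange the two sums. We obtain
$$f(S)\ge\tfrac12g(O)+\sum_{a=1}^k\mathrm{med}(\{o_a',\dots,o_k'\})-O(\varepsilon). \tag{3}$$
Since $|S|=k\pm O(\varepsilon^2k)$ and $f(S)=O(1/\varepsilon)$, resizing costs $O(\varepsilon)$ by (2).

*Random order.* Run one copy for one pass and return its best resized list. Inequality (3) holds for the arrival order $o_1,\dots,o_k$. By (1), we attain
$$\Lambda(O)=\tfrac12 g(O)+\sum_{a=1}^k\frac{D(\{o_a,\dots,o_k\})}{k-a+1}$$
up to $O(\varepsilon)$. Each $a<k$ contributes at most $1$ to each row sum of the pair weights, so $\Lambda$ is a benchmark. Lemma 1 transfers the guarantee to general instances, for every order. The pair weights total $\sum_a(k-a)/2=\frac12\binom k2$. Hence $\mathbb E\,\Lambda(O)=f(O)/2$ under a random order.

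*Two passes.* Let $o_{s+1},\dots,o_k,o_1,\dots,o_s$, with $0\le s<k$, be the shift of the arrival order given by Lemma 3. Call $o_1,\dots,o_s$ *early*. Choose the second-pass occurrences of the early targets and the first-pass occurrences of the others.

Suppose a copy starts before $o_{s+1}$ first arrives and keeps at least $2w-1$ early targets in the first pass. Consider the last copy that it starts before $o_{s+1}$ arrives. The parent keeps at most $w-1$ elements between that start and $o_{s+1}$. So the new copy skips at least $w$ more early targets than its parent. This cannot happen for $1/\delta$ consecutive generations, because $w/\delta\ge k>s$.

Some copy therefore reads all chosen occurrences and keeps at most $2w-2\le2\delta k$ targets before them. For this copy, (3) and Lemma 3 give $f(S)\ge f(O)/2-O(\varepsilon)$. Lemma 1 with $\Lambda=f/2$ completes the proof. ∎

## 5 Conclusion

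With memory linear in $k$, two passes match the centralized ratio for submodular plus diversity maximization, and one pass in arbitrary order does not. One pass is enough for either term alone, and for the sum in random order. The exact one-pass ratio for the sum lies between $0.434$ and $0.453$ and remains open. For applications such as feature selection, it would be valuable to make the dependence on $1/\varepsilon$ polynomial and to cover small $k$.

## References

- S. Aghamolaei, M. Farhadi, H. Zarrabi-Zadeh. Diversity maximization via composable coresets. CCCG, 2015.
- N. Alaluf, A. Ene, M. Feldman, H. Nguyen, A. Suh. An optimal streaming algorithm for submodular maximization with a cardinality constraint. Math. Oper. Res., 2022.
- A. Badanidiyuru, B. Mirzasoleiman, A. Karbasi, A. Krause. Streaming submodular maximization: massive data summarization on the fly. KDD, 2014.
- A. Borodin, A. Jain, H. C. Lee, Y. Ye. Max-sum diversification, monotone submodular functions, and dynamic updates. ACM Trans. Algorithms, 2017.
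- M. Ceccarello, A. Pietracaprina, G. Pucci, E. Upfal. MapReduce and streaming algorithms for diversity maximization in metric spaces of bounded doubling dimension. PVLDB, 2017.
- M. Feldman, A. Norouzi-Fard, O. Svensson, R. Zenklusen. The one-way communication complexity of submodular maximization with applications to streaming and robustness. J. ACM, 2023.
- P. Garg, S. Kale, L. Rohwedder, O. Svensson. Robust algorithms under adversarial injections. ICALP, 2020.
- M. Ghadiri, M. Schmidt. Distributed maximization of submodular plus diversity functions for multi-label feature selection on huge datasets. AISTATS, 2019.
- A. Gronemeier. Asymptotically optimal lower bounds on the NIH-multi-party information complexity of the AND-function and disjointness. STACS, 2009.
- M. Hajiaghayi, D. Mittal, M. Monemizadeh. Optimal streaming submodular maximization over matroids and knapsacks. arXiv:2612.11684, 2026.
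- R. Hassin, S. Rubinstein, A. Tamir. Approximation algorithms for maximum dispersion. Oper. Res. Lett., 1997.
- P. Indyk, S. Mahabadi, M. Mahdian, V. Mirrokni. Composable core-sets for diversity and coverage maximization. PODS, 2014.
- E. Kazemi, M. Mitrovic, M. Zadimoghaddam, S. Lattanzi, A. Karbasi. Submodular streaming in all its glory: tight approximation, minimum memory and low adaptive complexity. ICML, 2019.
- A. McGregor, H. Vu. Better streaming algorithms for the maximum coverage problem. ICDT, 2017.
- V. Mirrokni, M. Zadimoghaddam. Randomized composable core-sets for distributed submodular maximization. STOC, 2015.
- S. Abbasi Zadeh, M. Ghadiri, V. Mirrokni, M. Zadimoghaddam. Scalable feature selection via distributed diversity maximization. AAAI, 2017.
- R. Zadicario, T. Milo. Fast and private max-sum diversification. arXiv:2607.17196, 2026.

## Appendix A

**Proof of Lemma 1.**

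*Estimating the scale.* Store the set $C$ of the first $k$ elements. Choose $c\in C$ minimizing $d(c,C)$, and write $r(X)=d(c,X)$. Then $r(C)\le2D(C)/k$. For $|X|\le k$, the triangle inequality and (2) give
$$k\,r(X)\le d(X,C)+|X|\,r(C)\le 2D(X\cup C)+2D(C)=O(\mathrm{OPT}).$$

Maintain the $k$ elements farthest from $c$. Also run the deterministic algorithm of Kazemi et al. (2019), which maintains a $1/4$-approximation for $g$ on every prefix with $O(k)$ elements. From time $k$ on, these give a nondecreasing estimate $E=O(\mathrm{OPT})$ such that
$$g(X)\le E\quad\text{and}\quad k\,r(X)\le E$$
for every set $X$ of at most $k$ elements seen so far. Round positive estimates up to powers of two. If $E=0$ at the end, then $\mathrm{OPT}=0$ by (1), and we return $C$.

*The copies.* Maintain a copy of the algorithm for each power of two $v\in[E,E/\varepsilon]$. Start it when $v$ enters this interval, and discard it when $E$ exceeds $v$.

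If the copy starts at time $k$, let $H=\emptyset$. Otherwise, let $H\supseteq C$ consist of the elements that precede the arrival that starts it. Every $X\subseteq H$ with $|X|\le k$ satisfies $g(X)\le\varepsilon v$ and $k\,r(X)\le\varepsilon v$. With the copy we store
$$Z=\{e\notin H: r(e)>v/(\varepsilon k^2)\}.$$
While $E\le v$, we have $|Z|<\varepsilon k$.

Let $d'$ be the metric obtained by moving every element of $H\cup Z$ to $c$, and let $g'(X)=g(X\setminus H)$. The copy runs on the elements of $C\cup(U\setminus H)$, in arrival order, with the bounded instance $(g'/v,d'/v)$.

At the end we use the copy with $v=E$. If it returns $S$, we resize $X=S\cup Z$ and return the result.

*Analysis.* Primes denote values under $g'$ and $d'$. Form $O'$ from $O$ by replacing the initial segment $O\cap H$ with equally many elements of $C$. The bound on the row sums of $y$ gives
$$\Lambda(O)\le\Lambda'(O')+(k-1)r(Z)+2\varepsilon v. \tag{4}$$

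For a pair $\{e,e'\}\subseteq X$, the difference $d(e,e')-d'(e,e')$ is at least

- $r(e)-2r(e')$ if only $e$ lies in $Z$;
- $(r(e)-2r(e'))+(r(e')-2r(e))$ if both lie in $Z$;
- $-r(\{e,e'\}\cap H)$ if neither does.

We have $k\le|X|\le(1+\varepsilon)k$ and $r(X)\le2v/k$. Summing over pairs gives
$$
\begin{aligned}
f(X)&\ge f'(S)+(k-1)r(Z)-2|Z|\,r(X)-2k\,r(S\cap H)\\
&\ge f'(S)+(k-1)r(Z)-6\varepsilon v.
\end{aligned}
$$
By assumption $f'(S)\ge\Lambda'(O')-O(\varepsilon v)$. With (4), this gives $f(X)\ge\Lambda(O)-O(\varepsilon)\mathrm{OPT}$. By (2), resizing loses a further $O(\varepsilon)\mathrm{OPT}$. ∎

## Appendix B

**Proof of Lemma 2.** Assign $o_i$ to *stage* $\lceil P_i/m\rceil$. There are $J\le q$ stages. Each is nonempty and has total weight at most $2m$.

We construct a path of nodes with lists $S_0=\emptyset,S_1,\dots,S_J$. The node of $S_j$ will exist by the time the last target of stage $j$ has been processed. It therefore reads all later targets.

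Fix a stage $j$. Consider the node of $S_{j-1}$ just after the last target of this stage. Call a target of the stage *available* if it is not in $S_{j-1}$. Let $\mu\le2m$ be the total weight of the available targets. Put $\ell(X)=\omega(j/q)\,d(X,S_{j-1})$, and define the *surplus* of a set $A$ by
$$\Delta(A)=h(A)-\sum_{o_i\text{ available}}\lambda_i\big[\hat g(o_i\mid S_{j-1}\cup A)+\ell(o_i)\big].$$

We would like a set of size $\mu$ with nonnegative surplus. A single threshold need not supply one, but a mixture of two does so approximately.

**Claim 1.** There are a random set $A$, equal to some $A_\tau$ or to a union of two of them, and a random number $\xi$, such that
$$\mathbb E\,\Delta(A)\ge-10\delta/q,\qquad\mathbb E\,\xi=0,\qquad\mathbb E\,\xi^2\le8\delta^3k^2/q.$$
Moreover, either $\xi=|A|-\mu$, or $\xi=0$ and $\mu\le|A|\le\delta m$.

*Proof.* Call $A_\tau$ *full* if it has $K$ elements. Suppose first that $A_\tau$ is not full. An available target outside $A_\tau$ failed the threshold test, so by submodularity its bracket in $\Delta(A_\tau)$ is less than $\tau$. A target inside $A_\tau$ has $\lambda_i\le1$, and its bracket $\ell(o_i)$ is at most its gain at insertion. All gains at insertion are at least $\tau$, and they sum to $h(A_\tau)$. Hence
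$$\sum_i\lambda_i(\text{bracket}_i-\tau)\le h(A_\tau)-\tau|A_\tau|,$$
which is the same as
$$\Delta(A_\tau)\ge\tau(|A_\tau|-\mu). \tag{5}$$

We have $|A_0|\ge\mu$. Indeed, either $A_0$ is full, or it contains all available targets, and these then have weight at most $1$. Let $\tau$ be the largest threshold with $|A_\tau|\ge\mu$. If it is the last threshold, then $|A_\tau|\le2/\tau=\delta m$, and by (5) we may take $A=A_\tau$ and $\xi=0$.

Otherwise put $\sigma=\delta/k$ and $A^-=A_{\tau+\sigma}$. Then $|A^-|<\mu$, and (5) gives
$$\Delta(A^-)\ge\tau(|A^-|-\mu)-\sigma\mu.$$

If $A_\tau$ is not full, put $A^+=A_\tau$, which satisfies (5). If it is full, put $A^+=A_\tau\cup A^-$. In this case the weighted sum of brackets for $A^+$ is at most $(\tau+\sigma)\mu+\ell(A^-)$. Also,
$$h(A^+)-\ell(A^-)\ge h(A_\tau\setminus A^-)\ge\tau|A_\tau\setminus A^-|\ge\tau(|A^+|-\mu).$$
So in the full case
$$\Delta(A^+)\ge\tau(|A^+|-\mu)-\sigma\mu-\tau\mu,\qquad\text{and}\qquad \tau\le h(A_\tau)/K\le2/K.$$

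Choose $A\in\{A^-,A^+\}$ at random so that $\mathbb E|A|=\mu$, and put $\xi=|A|-\mu$. In the full case, $\Pr[A=A^+]\le\mu/K$. In both cases, therefore,
$$\mathbb E\,\Delta(A)\ge-\sigma\mu-2\mu^2/K^2\ge-2\delta/q-8\delta^8=-10\delta/q.$$
Finally, $\mathbb E\,\xi^2\le\mathbb E|A|^2\le2K\mu\le8\delta^3k^2/q$. ∎

*Choosing the path.* Let $\Delta_i$ and $\xi_i$ be the outcomes chosen in stage $i$. Define
$$\Psi_j=\sum_{i\le j}\Delta_i-\frac{\big(\sum_{i\le j}\xi_i\big)^2}{(\delta k)^2}.$$
By Claim 1, the expected change of $\Psi$ in stage $j$ is at least $-18\delta/q$. Fix an outcome $(A^{(j)},\xi_j)$ that attains this bound. Then $\Psi_j\ge-18\delta$ for every $j$.

Form $B_j\subseteq A^{(j)}$ by replacing each constituent $A_\tau$ with its latest snapshot, and let $S_j$ be $S_{j-1}$ followed by $B_j$. Write $h_j$ for the function of stage $j$. The snapshot rule and submodularity give
$$h_j(A^{(j)})-h_j(B_j)\le2\delta/q,\qquad \big||B_j|-\mu-\xi_j\big|\le2\delta m. \tag{6}$$

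By induction $|S_{j-1}|\le2k$, so $|S_j|\le3k$. Consequently,
$$\sum_{i\le j}\Delta_i\le\sum_{i\le j}h_i(B_i)+2\delta\le\hat g(S_j)+\omega(0)D(S_j)+2\delta=O(1/\varepsilon).$$
Since $\Psi_j\ge-18\delta$, this gives $|\sum_{i\le j}\xi_i|=O(\delta k/\sqrt\varepsilon)=O(\varepsilon^2k)$.

An unavailable target was kept before its chosen occurrence, so the unavailable targets have total weight at most $2\delta k$. Together with (6), this yields
$$|S_j|=jm\pm O(\varepsilon^2k). \tag{7}$$
In particular $|S_j|\le2k$. The required child therefore exists, and the induction continues.

*The value of the path.* Let $S=S_J$ and $\bar S=\bigcup_jA^{(j)}$. Equation (7) gives the stated length. By (6),
$$\hat g(\bar S)-\hat g(S)\le\sum_j\hat g(A^{(j)}\mid S_j)\le2\delta.$$
Also $\sum_j\Delta_j\ge\Psi_J\ge-18\delta$. Hence
$$\hat g(S)+\sum_j\omega(j/q)\,d(B_j,S_{j-1})\ge\sum_j\sum_{o_i}\lambda_i\big[\hat g(o_i\mid\bar S)+\omega(j/q)\,d(o_i,S_{j-1})\big]-20\delta,$$
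where the inner sum runs over the available targets of stage $j$. Three estimates finish the proof.

- By (7), each $u_a\in B_j$ has $|a/k-j/q|=O(\varepsilon^2)$. Since $\omega$ is Lipschitz and $D(S)=O(1/\varepsilon)$, the left side is at most $F(S)+O(\varepsilon)$.
- For a target of stage $j$, (7) and boundedness show that $\omega(j/q)\,d(o_i,S_{j-1})$ and $\omega(P_i/k)\sum_{a\le P_i}d(o_i,u_a)$ differ by $O(\varepsilon/k)$. The total weight is at most $k$.
- Unavailable targets lie in $\bar S$. Including them adds only distance terms, of total value $O(\delta k)\cdot O(1/(\varepsilon k))=O(\varepsilon)$. ∎

**Proof of Lemma 3.** Arrange $o_1,\dots,o_k$ on a cycle. For $1\le L\le k$, let $M_L$ be the sum of $\mathrm{med}$ over the $k$ arcs of $L$ consecutive elements, one for each starting point. The quantity in the lemma has average $\frac1k\sum_LM_L$ over all shifts.

For disjoint sets, $\mathrm{med}(X\cup Y)\ge\mathrm{med}(X)+\mathrm{med}(Y)$. Hence $M_{i+j}\ge M_i+M_j$. Split $L$ according to the cycle lengths of a random permutation of $L$ points. The expected number of cycles of length $i$ is $1/i$. This gives a folklore inequality for superadditive sequences,
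$$M_L\ge\sum_{i\le L}M_i/i.$$
Summing over $L$ gives $\sum_LM_L\ge\sum_i(k+1-i)M_i/i$, and therefore
$$\sum_{L=1}^kM_L\ge\frac{k+1}2\sum_{i=1}^k\frac{M_i}{i}.$$

Let $C_j=\sum_{i=1}^kd(o_i,o_{i+j})$, with indices taken cyclically. Then $C_j\le2/(\varepsilon k)$. Matching the two halves of each arc and using the triangle inequality gives $M_{2j+1}\ge M_{2j}\ge jC_j$. Thus
$$\sum_{i=1}^k\frac{M_i}i\ge\sum_{1\le j<k/2}\Big(1-\frac1{4j+2}\Big)C_j\ge D(O)-O\Big(\frac{\log k}{\varepsilon k}\Big).$$
The error is $O(\varepsilon)$, and some shift attains the average. ∎

## Appendix C

With one pass we cannot rotate the order, so we give early targets more weight. Write $\omega=\omega_\beta$ and define
$$\varphi(x)=\frac1\beta\min\{x/b,1\}\qquad(0\le x\le1).$$
This is a nondecreasing probability density with $x\le\varphi(x)\le1/\beta$. The choice of $\alpha$ gives
$$x\,\omega(x)=\alpha\,\varphi(x),\qquad\int_0^1\omega(x)\,dx=1. \tag{8}$$

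The next lemma takes the place of Lemma 3. It will assign each pair of targets to a position in the list that precedes both. For each target, the assigned position will be uniform over the positions before it.

**Lemma 4.** Let $X$ have density $\varphi$. There is a random variable $W\in(0,1]$, independent of $X$, such that $XW$ is uniform on $[0,1]$.

*Proof.* Let $Y_1,Y_2,\dots$ be independent and uniform on $[0,b]$. Their distribution function is $\beta\varphi$ and their mean is $1-\beta$. Let $\Pi_0=1$ and $\Pi_i=Y_1\cdots Y_i$. Define the law of $W$ by
$$\mathbb E\,\chi(W)=\beta\sum_{i\ge0}\mathbb E[\Pi_i\,\chi(\Pi_i)]$$
for nonnegative measurable $\chi$. Its total mass is $\beta\sum_i(1-\beta)^i=1$. The density of $XW$ at $x\in(0,1)$ is
$$\sum_{i\ge0}\mathbb E\big[\mathbf 1[\Pi_i\ge x]\,\beta\varphi(x/\Pi_i)\big]=\sum_{i\ge0}\Pr[\Pi_{i+1}<x\le\Pi_i]=1,$$
because $\Pi_i$ decreases to $0$ almost surely. ∎

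Lemma 2 allows weights above $1$ only for targets that are never kept. The greedy steps of Algorithm 3 account for the other targets.

**Lemma 5.** Let $S$ be a list, let $V\subseteq Q\setminus S$, and let $N=|V|\ge\max\{z,1\}$. Let $S^+$ result from $S$ by $z$ greedy steps, and put $\omega_i=\omega((|S|+i)/k)$. For every $R\supseteq S^+$,
$$F(S^+)-F(S)\ge\frac zN\sum_{v\in V}\hat g(v\mid R)+\Big(\sum_{i=1}^z\omega_i\Big)\frac{d(V,S)}N+\Big(\sum_{i=1}^z(i-1)\omega_i\Big)\frac{D(V)}{N^2}.$$

*Proof.* We use induction on $z$. The case $z=0$ is trivial. Put
$$G=\sum_{v\in V}\hat g(v\mid R),\qquad \Omega=\sum_{i=2}^z\omega_i,\qquad c=\sum_{i=2}^z(i-2)\omega_i.$$
Let $u$ be the first greedy choice. By averaging over $V$, its gain is at least $(G+\omega_1d(V,S))/N$. This settles $z=1$, so let $z\ge2$.

If $u\notin V$, apply the induction hypothesis to $S+u$ and $V$. Adding the first gain and using $d(u,V)\ge D(V)/N$ gives the result.

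If $u\in V$, apply it to $S+u$ and $V-u$. Since $\hat g(u\mid R)=0$, the later steps gain at least
$$\frac{z-1}{N-1}G+\Omega\,\frac{d(V,S)-d(u,S)+d(u,V)}{N-1}+c\,\frac{D(V)-d(u,V)}{(N-1)^2}.$$
Let $\kappa=\Omega/((N-1)\omega_1)$, so that $\kappa\le(z-1)/(N-1)\le1$. The first gain is also at least $\omega_1d(u,S)$. It is therefore at least
$$\kappa\,\omega_1d(u,S)+(1-\kappa)\,\frac{G+\omega_1d(V,S)}N.$$

Add the two bounds. The terms in $d(u,S)$ cancel. The coefficient of $G$ is at least $z/N$, and that of $d(V,S)$ equals $(\omega_1+\Omega)/N$. The remaining terms are nondecreasing in $d(u,V)$, because $c\le(N-1)\Omega$. Substituting $d(u,V)\ge D(V)/N$ bounds them below by $(\Omega+c)D(V)/(N(N-1))$. Since $\Omega+c=\sum_i(i-1)\omega_i$, the lemma follows. ∎

**Proof of Theorem 2.** The function $\frac\beta{1+\beta}g+\alpha D$ is a benchmark. By Lemma 1, it suffices to analyze Algorithm 3 on a bounded instance.

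Let $V=O\cap Q$ and $N=|V|$. Let $o_1,\dots,o_t$ be the elements of $O\setminus Q$ in arrival order. Every copy reads these elements and keeps none of them. The copies keep disjoint sets, so we may fix a copy that keeps at most $\delta k$ elements of $O$.

*The schedule.* Split $[0,1]$ into consecutive intervals $I_1,\dots,I_t$ of $\varphi$-mass $1/k$ each, followed by an interval $(x_0,1]$ of mass $N/k$. Put $\lambda_i=k|I_i|$. The bounds on $\varphi$ and its monotonicity give
$$\beta\le\lambda_i\le\sqrt{2k}\le m,\qquad\beta N\le k(1-x_0)\le N.$$
Lemma 2 provides a list $S=(u_1,u_2,\dots)$ and a set $\bar S$, with $|S|=kx_0\pm O(\varepsilon^2k)$.

Let $V'=V\setminus S$, so that $|V'|\ge N-\delta k$. Put $z=\min\{|V'|,\lceil k(1-x_0)\rceil\}$. Then $z\ge\beta|V'|$ and $z=k(1-x_0)\pm\delta k$. Let $S^+$ result from $S$ by $z$ greedy steps, and let $R=\bar S\cup S^+$. We have $|S^+|=k\pm O(\varepsilon^2k)$ and, by submodularity, $\hat g(R)\le\hat g(S^+)+2\delta$.

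Let $o(x)=o_i$ for $x\in I_i$. For $x>x_0$, let $o(x)$ be a uniformly random element of $V$. For $y\le x$, define
$$\psi(x,y)=\begin{cases}\mathbb E\,d(o(x),u_{\lceil ky\rceil})&\text{if } y\le x_0,\\ D(V)/N^2&\text{if } y>x_0.\end{cases}$$
Adding Lemma 2 and Lemma 5, the latter applied to $V'$, gives
$$F(S^+)\ge\beta\sum_{o\in O}\hat g(o\mid R)+k^2\int_0^1\omega(x)\int_0^x\psi(x,y)\,dy\,dx-O(\varepsilon). \tag{9}$$

To check the first term of (9), use $\lambda_i\ge\beta$, $z\ge\beta|V'|$ and $V\cap S\subseteq R$. The distance term of Lemma 2 corresponds to the region $x\le x_0$ of the integral. The two distance terms of Lemma 5 correspond to the regions $y\le x_0<x$ and $x_0<y\le x$. There are two sources of error.

- Passing from sums to integrals moves boundaries and arguments of $\omega$ by $O(\varepsilon^2)$. Since $k^2d\le2/\varepsilon$, this costs $O(\varepsilon)$.
- Replacing $V'$ by $V$ changes each average distance by $O(\delta k/N)\cdot2/(\varepsilon k^2)$. These averages have total coefficient $O(Nk)$, so the cost is $O(\delta/\varepsilon)$. If $V'$ is empty, we omit Lemma 5, and the whole region $x>x_0$ contributes only $O(\delta/\varepsilon)$.

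*Bounding the integral.* Let $X$ and $X'$ have density $\varphi$, let $W$ be as in Lemma 4, and take all three independent. Put $Y=XX'W$, so that $Y\le\min\{X,X'\}$. Given $X$, the variable $Y$ is uniform on $[0,X]$. Given $X'$, it is uniform on $[0,X']$. By (8), the double integral in (9) equals
$$\frac\alpha2\,\mathbb E[\psi(X,Y)+\psi(X',Y)].$$

Draw $o(X)$ and $o(X')$ independently. Given $X,X',Y$, the sum $\psi(X,Y)+\psi(X',Y)$ is at least the expected distance between these two elements. For $Y\le x_0$, this is the triangle inequality. For $Y>x_0$, both elements are uniform in $V$, and both quantities equal $2D(V)/N^2$.

Unconditionally, the two elements are independent and uniform in $O$, so their expected distance is $2D(O)/k^2$. The second term on the right of (9) is therefore at least $\alpha D(O)$.

*Removing the weights.* Let $s=|S^+|$, and let $D_a$ be the diversity of the first $a$ elements of $S^+$. By (1), each later element has total distance at least $D_a/a$ to them. Hence $D_a\le(a/s)D_s$. Since $\omega$ is nonincreasing, summation by parts and (8) give
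$$F(S^+)-\hat g(S^+)=\sum_{a=1}^s\omega(a/k)(D_a-D_{a-1})\le\frac{D_s}s\sum_{a=1}^s\omega(a/k)\le D(S^+)+O(\varepsilon).$$

Finally, $\sum_{o\in O}\hat g(o\mid R)\ge\hat g(O)-\hat g(S^+)-2\delta$ and $(1+\beta)\hat g=g$. So (9) yields
$$f(S^+)\ge\frac\beta{1+\beta}\,g(O)+\alpha D(O)-O(\varepsilon).$$
Resizing costs another $O(\varepsilon)$. ∎

## Appendix D

**Lemma 6.** Fix $y\in(0,1)$, $c\in[0,1]$ and $\Gamma,\eta>0$. For all large $k$ and every $N\ge1$, there is a distribution on instances with $n=kN$ elements that has the following properties.

- Each instance has $\mathrm{OPT}\le\Gamma+4$ and contains a $k$-set $O$ with
$$g(O)\ge\Gamma-\eta,\qquad D(O)\ge4-2y-2(1-c)y^2-\eta.$$
- Every one-pass algorithm with at most $N$ bits has
$$\mathbb E f(S)\le\max_{0\le z\le1}\Big\{2-2z+cz^2+\frac{\Gamma z}{y+z}\Big\}+\eta.$$

*Proof.* The stream consists of $k$ blocks of $N$ elements. In each block, one element is chosen independently and uniformly to be *special*. Let $O$ be the set of special elements. The last $L=\lfloor yk\rfloor$ blocks are *late*, and the others are *early*. The name of an element consists of its position and an independent uniform tag of $\nu$ bits, where $\nu$ is a large constant. The objective ignores the tags.

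*The metric.* A pair is *marked* if its elements lie in different blocks and the earlier one is special. The distance is $2/k^2$ times the following entry.

| | both early | one early, one late | both late |
|---|---|---|---|
| unmarked | $2$ | $1$ | $c$ |
| marked | $4$ | $3$ | $2c$ |

We check the triangle inequality. In a triangle that is all early or all late, the sides are within a factor $2$ of each other. With one early and two late points, two sides are equal and at least $1$, and the third is at most $2$. With two early points and one late point, the early side is $2$ or $4$ and the other two sides lie in $\{1,3\}$. An early side of $4$ has a special endpoint, which forces one of the other sides to be $3$. So $d$ is a metric.

Counting pairs gives
$$D(O)=4(1-y)^2+6y(1-y)+2cy^2-O(1/k),$$
which is the stated bound. If $X$ has at most $k$ elements, none of them special and $zk$ of them late, then
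$$D(X)\le2(1-z)^2+2z(1-z)+cz^2=2-2z+cz^2. \tag{10}$$

*The submodular function.* Number the late blocks $1,\dots,L$, and fix a small constant $\gamma>0$. Consider the following experiment.

1. Choose $a$ uniformly from $\{1,\dots,L\}$.
2. Activate each late element independently with probability $\gamma$.
3. Let $T$ be the first block with index at least $a$ whose special element is active, or $\infty$ if there is none.

Let $g(X)$ be $\Gamma$ times the probability that $X$ has an active element in one of the blocks $a,\dots,T$. This is a weighted coverage function. Summing geometric series gives $g(\{e\})\le\Gamma/L$ and $g(O)\ge\Gamma(1-1/(\gamma L))$.

Let $X$ be as in (10), and put $\rho=zk/L$. The window of blocks is $a,\dots,a+G-1$, cut off at $L$, where $G\ge1$ is geometric with parameter $\gamma$. The variable $G$ is independent of $a$ and of the activity of $X$. Given $G$, the window contains at most $\rho G$ elements of $X$ on average over $a$. By Jensen's inequality,
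$$\frac{g(X)}\Gamma\le1-\mathbb E(1-\gamma)^{\rho G}=1-\frac{\gamma(1-\gamma)^\rho}{1-(1-\gamma)^{1+\rho}}=\frac{z}{y+z}+O(\gamma+1/k). \tag{11}$$

*Special elements are forgotten.* On blocks $1,\dots,i$ of the stream, neither $d$ nor $g$ depends on which element of block $i$ is special. During block $i$ we may therefore allow queries on all positions in these blocks, stored or not. After the stream we allow all queries.

Fix the algorithm's random bits. Let $M$ be its memory after block $i$, let $J$ be the special index of that block, and let $Z_1,\dots,Z_N$ be the tags of the block. Condition on all other tags and special indices. Then $J$ is independent of $(M,Z_1,\dots,Z_N)$, and so
$$I(Z_J;M\mid J)=\frac1N\sum_jI(Z_j;M)\le\frac{H(M)}N\le1.$$
The output is a function of $M$ and $J$. If it contains the special element of block $i$, it reveals $Z_J$. By Fano's inequality, this has probability at most $2/\nu$.

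The output thus contains at most $2k/\nu$ special elements in expectation. Each adds $O(1/k)$ to $f$, and (10) and (11) bound the value of the other elements. Taking $\nu$ large, $\gamma$ small and then $k$ large proves the lemma. ∎

**Proof of Theorem 3.**

(a) In $k$-party set disjointness, player $i$ holds a set $X_i\subseteq\{1,\dots,N\}$. The sets are either pairwise disjoint, or they all share one element and are otherwise disjoint. Distinguishing the two cases with a sufficiently small constant error needs $\Omega(N/k)$ bits of total communication (Gronemeier, 2009).

Take $N=n-2k$. The stream begins with $k$ dummy elements, and player $i$ then inserts $(i,j)$ for each $j\in X_i$. Distinct elements $(i,j)$ and $(i',j)$ are at distance $2$, and all other pairs are at distance $1$. This metric does not depend on the players' inputs.

In the disjoint case, no pair in the stream is at distance $2$. In the intersecting case $\mathrm{OPT}=k(k-1)$, and a solution without such a pair has value at most $\mathrm{OPT}/2$. A $(1/2+\varepsilon)$-approximation therefore finds such a pair with probability at least $2\varepsilon$. Repeating it $O(1/\varepsilon)$ times solves disjointness with $O(pk/\varepsilon)$ transmissions of the memory. The bound follows.

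(b) Apply Lemma 6 with $y=1/2$, $c=0.8$ and $\Gamma=2.2$. Then $\mathrm{OPT}\ge5.1-2\eta$. For $z\in[0,1]$,
$$(1+2z)\Big(2.31-2+2z-0.8z^2-\frac{4.4z}{1+2z}\Big)=(z-0.4)^2(1.92-1.6z)+0.012z+0.0028>0.$$
The expected output value is therefore at most $2.31+\eta$. Since $2.31/5.1<0.453$, a small $\eta$ proves the claim.

(c) Apply Lemma 6 with $c=0$ and $\Gamma=9y/2$. For $\rho\ge0$,
$$\frac12+2\rho-\frac{9\rho}{2(1+\rho)}=\frac{2(\rho-1/2)^2}{1+\rho}\ge0.$$
Putting $z=\rho y$ shows that the expected output value is at most $2+y/2+\eta$. On the other hand,
$$a\,g(O)+\tfrac12D(O)\ge2+\Big(\frac{9a}2-1-y\Big)y-O(\eta).$$
Choose $y\in(0,1)$ with $y<(9a-3)/2$, so that the coefficient in parentheses exceeds $1/2$. Since $\mathrm{OPT}$ is bounded, the guarantee fails for sufficiently small $\eta$ and $\varepsilon$. ∎
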